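# Two Bits Suffice for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed mean estimation as formulated by Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh. Here $n$ machines hold vectors in $\mathbb R^d$ at pairwise distance at most $y$, and must all output the same unbiased estimate of their mean, with a variance bound independent of the input norms. We ask how short the messages can be before no such bound exists.

The answer does not grow with the dimension. In every norm, one machine broadcasting exactly two bits achieves variance $O(y^2d^2)$, with no probability of disagreement. With three symbols in place of four, no finite bound is possible for any $d\ge3$. More generally, for each fixed $2\le K\le d$, the optimal probability of error greater than $t\ge dy$ using $K$ symbols is $\Theta_K((dy/t)^{K-1})$, and a single algorithm attains this for all $t$. The algorithm chooses among roundings at infinitely many scales and transmits the scale modulo $K$. The lower bound allows interaction, and rests on a quantitative form of Lebesgue's covering theorem.

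## 1 Introduction

Davies et al. [1] showed that the error of distributed mean estimation can be made to depend only on the distances between the inputs. In their algorithms a short message names infinitely many points, and each receiver selects the intended one using its own input. All machines finish with exactly the same vector.

Their algorithms with a strict limit on message length use $\Omega(d)$ bits. They also give a sublinear scheme, with variance $O(y^2d^2/b^2)$ in $\ell_2$ for $O(b)$ bits *in expectation*. Its encoder retries until it finds a safe rounding and then transmits the number of retries, so its messages have unbounded length. Their lower bound is only $\Omega(y^2)$ throughout the sublinear range. This leaves a basic question:

> What is the smallest message alphabet with which the problem can be solved at all?

Dimension theory suggests $d+1$ symbols. That many shifted lattices give bounded error, and Lebesgue's covering theorem rules out bounded error with fewer. However, the problem asks only for bounded *variance*, and this changes the answer from $d+1$ to $4$.

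**Contributions.** All of the following hold in every norm.

- We give a quantizer with $K$ symbols that every nearby receiver decodes identically, and whose error exceeds $t$ with probability $O_K((dy/t)^{K-1})$. Two bits therefore give finite variance in every dimension.
- We prove a lower bound that matches in both $t$ and $d$ whenever $K\le d$. The $\alpha$-th moment of the error can be bounded if and only if $\alpha<K-1$.
- We also find the threshold when only *received* bits are counted, as in the lower bounds of [1]. For $d\ge2$, it is one bit per machine if $n=2$, and two bits per machine if $n\ge3$.

### 1.1 Problem Definitions and Discussion

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, and let $B_r(x)$ be the closed ball of radius $r$ around $x$. In MeanEstimation, each of $n\ge2$ machines $v$ receives $x_v\in\mathbb R^d$. The input is *valid* if $\|x_u-x_v\|\le y$ for all $u,v$, where $y$ is known. On every valid input, all machines must output the same vector $EST$ with probability one. It should be an unbiased estimator of $\mu=\frac1n\sum_v x_v$.

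The *output variance* is the supremum of $\mathbf E\|EST-\mu\|^2$ over valid inputs, and other moments of the error are defined likewise. The *error tail* $\tau(t)$ is the supremum of $\Pr[\|EST-\mu\|>t]$. Our lower bounds do not assume unbiasedness.

**Distributed Model.** Machines are synchronous and have shared randomness, as in the sublinear scheme and lower bounds of [1]. Private coins are also allowed, and all algorithms are measurable.

The *transcript* of a machine records everything it sends and receives, including timing and addresses. An algorithm *uses $K$ symbols* if, for each setting of the coins, each machine's transcript takes at most $K$ values over all valid inputs. One example is broadcasting an element of $\mathbb Z_K$, but arbitrary interaction is permitted.

We also consider a weaker restriction, in which sending is free and each machine has at most $k$ possibilities for what it receives. Receiving $b$ bits corresponds to $k=2^b$.

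### 1.2 Related Work

Mayekar, Suresh and Tyagi [2] obtain nearly optimal sublinear estimators for a single server with side information. Their sublinear decoder fills in unsampled coordinates from its own vector, so different receivers do not agree. Jiang, Gao and Cai [3] find a moment threshold for optimal one-bit unbiased compression of a scalar. There is no side information in their setting, and the code is tuned to the location of the source.

The smallest previous alphabet that we know of for exact agreement has size $d+1$. It comes from shifted grids, as in Hoza and Klivans [4]. Vander Woude et al. [5, 6] study roundings with bounded error that take at most $K$ values on each small ball. They show that $K\ge d+1$, and use the Brunn–Minkowski inequality to show that the error is $\Omega(d/\log K)$ times the radius of the ball. We study the range $K\le d$, which their first theorem excludes.

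The exponent $K-1$ appears in work on grid colorings. The Hex theorem [7] gives long monochromatic paths. Karasev [8] and Matdinov [9], settling a conjecture of Matoušek and Přívětivý [10], show that every $K$-coloring of $[L]^d$ with $K\le d$ has a monochromatic component of size $\Omega_{d,K}(L^{d-K+1})$. These results anticipate the exponent in our lower bound. They do not give its factor $d^{K-1}$, and Karasev's explicit coefficient decreases with $d$. In the other direction, Conley et al. [11] use multiscale constructions to obtain two-colorings with finite components of unbounded size. We need sharp control of component sizes at all scales simultaneously.

We borrow random ball partitions from Charikar et al. [12], and decoding a residue by proximity from [1]. Treating the volume of a perturbed identity map as a polynomial is the device in Milnor's proof of Brouwer's theorem [13].

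## 2 Our Results

### 2.1 Multiscale Quantization

Suppose the machines share a sequence of increasingly coarse random roundings. The encoder can find one that is constant near its input, but cannot afford to send its index. The first suitable index varies erratically with the input, so the receiver cannot predict it either.

We construct a Lipschitz *height* $h$ such that, at every point $x$, a suitable index lies in the window $[h(x),h(x)+K-1)$. A nearby receiver knows this window up to one position, so the index modulo $K$ is enough. The height is large only when $K-1$ consecutive coarse roundings all have boundaries nearby, which produces the exponent $K-1$.

**Theorem 1.** *For every $K\ge2$, there is a quantizer with shared randomness that assigns to each $x\in\mathbb R^d$ a symbol $Q(x)\in\mathbb Z_K$ and a point $z(x)$, with the following properties. Almost surely, for all $x,x'$ with $\|x-x'\|\le y$, the decoder recovers $z(x)$ from $Q(x)$ and $x'$. For each $x$, the error $z(x)-x$ is symmetrically distributed, and*
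$$\Pr[\|z(x)-x\|>t]\le 8\,(K-1)!\left(\frac{11dy}{t}\right)^{K-1}\qquad\text{for all }t>0.$$

### 2.2 Upper Bounds

**Theorem 2.** *For every $K\ge2$, there is an algorithm in which one machine broadcasts one of $K$ symbols, all machines agree, and*
$$\tau(t)\le 8\,(K-1)!\left(\frac{12dy}{t}\right)^{K-1}.$$
*For $K\ge3$ it is unbiased. For $K=4$ it performs MeanEstimation with output variance $O(y^2d^2)$.*

The method also makes the sublinear trade-off of [1] hold with a strict message length, in every norm, all the way down to two bits. The matching lower bound adapts the volume argument of [6].

**Theorem 3.** *For every integer $2\le b\le d$, MeanEstimation can be performed by broadcasting strictly $b$ bits, with output variance $O(y^2d^2/b^2)$. Every algorithm using $2^b$ symbols has output variance $\Omega(y^2d^2/b^2)$.*

Two machines can each choose one of the two bits.

**Theorem 4.** *For $n=2$, MeanEstimation can be performed with one bit in each direction and output variance $O(y^2d^2)$.*

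### 2.3 Lower Bounds

**Theorem 5.** *Let $2\le K\le d$. Every algorithm using $K$ symbols has*
$$\tau(t)\ge\frac14\left(\frac{dy}{52K^2\,t}\right)^{K-1}\qquad\text{for all }t\ge dy,$$
*and the $(K-1)$-th moment of its error is infinite.*

**Theorem 6.** *Suppose each machine has at most $k$ possibilities for what it receives, and that $K:=\lfloor k^{n/(n-1)}\rfloor\le d$. Then $\tau(t)\ge c\,(y/t)^{K-1}$ for all $t\ge y$, where $c>0$ depends only on $k$ and $n$. If $K\le3$, the output variance is infinite.*

For $k=1$ we have $K=1$, and for $k=2$ and $n\ge3$ we have $K=2$. Combining the theorems answers our question in both models.

**Corollary 7.** *For $d\ge3$, finite output variance is achievable with $K$ symbols if and only if $K\ge4$. For $d\ge2$, the least number of received bits per machine that allows finite output variance is one if $n=2$, and two if $n\ge3$.*

## 3 Quantization Method

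In this section we rescale so that $y=1$. We first describe a single scale.

**Definition 8.** A *$\kappa$-rounding of radius $R$* is a random pair of maps $P:\mathbb R^d\to\mathbb R^d$ and $a:\mathbb R^d\to[0,\infty)$ such that:

1. $\|P(x)-x\|\le R$ for all $x$.
2. The map $a$ is $1$-Lipschitz, and $\|x-x'\|<a(x)$ implies $P(x')=P(x)$.
3. $\Pr[a(x)<s]\le\kappa s/R$ for all $x$ and all $s>0$.
4. For each $p$, the reflected pair $x\mapsto(2p-P(2p-x),\,a(2p-x))$ has the same distribution as $(P,a)$.

We call $a(x)$ the *depth* of $x$.

**Lemma 9.** *In every norm and for every $R>0$, there is a $2d$-rounding of radius $R$. It also satisfies $\Pr[a(x)\ge s]\ge\left(\frac{R-s}{R+s}\right)^d$ for $0<s\le R$.*

*Proof.* Take a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$, viewed as centers with arrival times. Let $P(x)$ be the earliest center in $B_R(x)$. Almost surely this is defined for all $x$. Let $a(x)$ be the minimum of $R-\|x-P(x)\|$ and of the numbers $\|x-c\|-R$, over all centers $c$ earlier than $P(x)$.

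Properties 1 and 4 are immediate. If $\|x-x'\|<a(x)$, then $B_R(x')$ contains $P(x)$ and no earlier center. Hence $P(x')=P(x)$ and $a(x')\ge a(x)-\|x-x'\|$. This last inequality is trivial when $\|x-x'\|\ge a(x)$, so Property 2 holds.

Finally, $a(x)\ge s$ whenever the earliest center in $B_{R+s}(x)$ lies in $B_{R-s}(x)$. This has probability $\left(\frac{R-s}{R+s}\right)^d\ge1-2ds/R$. For $s>R$, Property 3 is trivial. ∎

### 3.1 The Height Function

Let $m=K-1$. The shared randomness consists of independent $\kappa$-roundings $(P_i,a_i)$ of radii $R_i=\kappa e^{i/m}$, for $i=0,1,2,\dots$. Define
$$W_j(x)=\max_{j\le i<j+m}a_i(x),\qquad h(x)=\max\Big\{0,\ \sup_{j\ge0}\big(j+1-\tfrac12W_j(x)\big)\Big\}.$$

**Lemma 10.** *For every $x$ and every integer $\ell\ge0$,*
$$\Pr[h(x)>\ell]\le e^2\,m!\,(2\kappa/R_\ell)^m.$$
*Almost surely, $h$ is finite everywhere and $\frac12$-Lipschitz.*

*Proof.* If $h(x)>\ell$, then $W_{\ell+k-1}(x)<2k$ for some integer $k\ge1$. For a given $k$, this requires $m$ independent roundings, each of radius at least $R_{\ell+k-1}$, to have depth less than $2k$. Its probability is at most
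$$\left(\frac{2k\kappa}{R_{\ell+k-1}}\right)^m=\left(\frac{2\kappa}{R_\ell}\right)^mk^me^{1-k}.$$
The bound follows from $\sum_{k\ge1}k^me^{1-k}\le\int_1^\infty s^me^{2-s}\,ds\le e^2m!$.

In particular, $h(0)$ is almost surely finite. As a supremum of $\frac12$-Lipschitz functions, $h$ is then finite and $\frac12$-Lipschitz everywhere. ∎

### 3.2 Encoding Procedure

> **Algorithm 1: Encode$(x)$**
>
> 1. Let $i(x)$ be the least integer $i\in[h(x),h(x)+m)$ with $a_i(x)\ge2$.
> 2. Set $z(x)=P_{i(x)}(x)$, and send $Q(x)=i(x)\bmod K$.

**Lemma 11.** *Almost surely, $i(x)$ exists for all $x$. For each $x$, the error $z(x)-x$ is symmetrically distributed and has norm at most $R_{i(x)}$, and*
$$\Pr[R_{i(x)}>t]\le e^2\,m!\,(2e\kappa/t)^m.$$

*Proof.* Let $j=\lceil h(x)\rceil$. The integers in the window are $j,\dots,j+m-1$. Since $j\ge h(x)\ge j+1-\frac12W_j(x)$, we have $W_j(x)\ge2$, so $i(x)$ exists.

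Reflecting all the roundings through $x$ preserves their joint distribution. It leaves every $a_i(x)$, and hence $i(x)$, unchanged, and it negates $z(x)-x$. This proves symmetry. The norm bound is Property 1.

The tail bound is trivial for $t<e\kappa$. Otherwise, let $\ell\ge0$ be the largest integer with $R_{\ell+m-1}\le t$, so that $eR_\ell=R_{\ell+m}>t$. If $h(x)\le\ell$, then $i(x)\le\ell+m-1$ and $R_{i(x)}\le t$. Now apply Lemma 10. ∎

### 3.3 Decoding Procedure

> **Algorithm 2: Decode$(q,x')$**
>
> 1. Let $i$ be the unique integer in $[h(x')-\frac12,\ h(x')+m+\frac12)$ with $i\equiv q\pmod K$.
> 2. Output $P_i(x')$.

**Lemma 12.** *If $\|x-x'\|\le1$, then Decode$(Q(x),x')$ finds the index $i(x)$ and outputs $z(x)$.*

*Proof.* The decoder's interval is half-open and has length $K$, so it contains exactly one integer in each residue class. Since $|h(x)-h(x')|\le\frac12$, it contains the encoder's window. The decoder therefore finds $i=i(x)$. Since $\|x-x'\|<2\le a_i(x)$, we have $P_i(x')=P_i(x)$. ∎

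Theorem 1 follows from Lemmas 9, 11 and 12, using $\kappa=2d$, $e^2<8$ and $4e<11$.

## 4 Mean Estimation Algorithms

### 4.1 Broadcast Algorithm

As in the sublinear algorithm of [1], a single input is communicated.

> **Algorithm 3: MeanEstimation**
>
> 1. Choose a uniformly random leader $u$, using shared randomness independent of the roundings.
> 2. Relay $Q(x_u)$ from $u$ along a path through all machines.
> 3. Each machine $v$ outputs Decode$(Q(x_u),x_v)$.

*Proof of Theorem 2.* By Theorem 1, all machines output $z(x_u)$. The tail bound is trivial for $t<12dy$. Otherwise $t-y\ge\frac{11}{12}t$, and the bound follows from Theorem 1 and $\|x_u-\mu\|\le y$.

For $K\ge3$, the quantization error is integrable and symmetric, so $\mathbf E[EST]=\mathbf E[x_u]=\mu$. For $K=4$, we have $\tau(t)\le\min\{1,(44dy/t)^3\}$, so the variance is at most $\int_0^\infty2t\,\tau(t)\,dt\le3(44dy)^2$. ∎

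*Proof of the upper bound in Theorem 3.* Take $m=3$. At each scale $i$, use $M=2^{b-2}$ independent roundings from Lemma 9, and let $a_i$ be the maximum of their depths. The encoder sends $i(x)\bmod4$, together with $b-2$ bits naming the first rounding at that scale that attains the maximum. The proofs of Lemmas 10–12 apply unchanged, for any $\kappa$ such that $a_i$ satisfies Property 3.

We claim that $\kappa=O(d/b)$ suffices. Let $\lambda=1+\ln M$, so that $\lambda=\Theta(b)$ and $\lambda\le d$. Put $w=3ds/R_i$. We must show $\Pr[a_i(x)<s]=O(w/\lambda)$, which is trivial if $w\ge\lambda/2$. Otherwise $s\le R_i/2$, and so $\left(\frac{R_i-s}{R_i+s}\right)^d\ge e^{-w}\ge(eM)^{-1/2}$. Hence
$$\Pr[a_i(x)<s]\le(1-e^{-w})^M\le w\exp\left(-\frac{M-1}{\sqrt{eM}}\right)=O(w/\lambda).$$
Algorithm 3 is then unbiased, with variance $O(y^2(1+\kappa^2))=O(y^2d^2/b^2)$. ∎

### 4.2 Two-Machine Algorithm

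*Proof of Theorem 4.* Rescale so that $y=\frac12$, and use the roundings and height of Section 3 with $K=4$. A fair shared coin decides which machine is $u$ and which is $v$. Note that $|h(x_u)-h(x_v)|\le\frac14$.

Machine $u$ sends the parity of $i(x_u)$. Machine $v$ chooses the least integer $i$ of that parity such that
$$h(x_v)-\tfrac14\le i<h(x_v)+\tfrac{13}4\qquad\text{and}\qquad a_i(x_v)\ge1.$$
One exists, because $i(x_u)$ qualifies. Machine $v$ replies with the remaining bit of $i\bmod4$. Since $i\in[h(x_u)-\frac12,h(x_u)+\frac72)$, machine $u$ recovers $i$. The machines output $P_i(x_u)=P_i(x_v)$.

We have $i\le i(x_v)+3$, so the output is within $eR_{i(x_v)}$ of $x_v$. Lemma 11 gives the variance bound.

Reflection through $\mu$ exchanges the two inputs. Reflecting all roundings through $\mu$ and flipping the coin therefore preserves the distribution of the shared randomness and negates $EST-\mu$. Thus the output is unbiased. ∎

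## 5 Using the Cubic Lattice

The height is a supremum over infinitely many scales, but only a few need be examined. We show this for $K=4$ under $\ell_\infty$, again with $y=1$.

Let $P_i$ round to the nearest point of a uniformly shifted copy of $2R_i\mathbb Z^d$, with ties broken in a random direction. Let $a_i(x)=R_i-\|x-P_i(x)\|_\infty$. A union bound over coordinates shows that this is a $d$-rounding, and it can be evaluated in $O(d)$ operations.

Let $J$ be the least index such that $a_i(0)\ge\sqrt{R_i}$ for all $i\ge J$. It does not depend on the inputs, so we can include it in the shared randomness. Since $\Pr[J>\ell]\le\sum_{i\ge\ell}\sqrt d\,e^{-i/6}$, we have $\mathbf E[J]=O(\log 2d)$.

For $j\ge J$, we have $W_j(x)\ge e^{j/6}-\|x\|_\infty$. The $j$-th term in the definition of $h(x)$ is therefore nonpositive once $e^{j/6}\ge\|x\|_\infty+2j+2$. So encoding or decoding at $x$ takes $O(d\log(2d+\|x\|_\infty/y))$ arithmetic operations in expectation.

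## 6 Lower Bounds

Let $\Gamma_L=[-L,L]^d$. The *lower density* of a measurable set $E$ is $\liminf_{L\to\infty}\mathrm{Vol}(E\cap\Gamma_L)/\mathrm{Vol}(\Gamma_L)$. Adapting the terminology of [5], call a map $f:U\to\mathbb R^d$ *$(K,r)$-secluded* if $U$ is dense in $\mathbb R^d$ and $f$ takes at most $K$ values on each open ball of radius $r$.

### 6.1 A Quantitative Covering Theorem

**Theorem 13.** *Let $f:U\to\mathbb R^d$ be $(K,r)$-secluded, with $1\le K\le d$. For $t>0$, let $N=\{x\in U:\|f(x)-x\|\le t\}$. Then the complement of the closure $\overline N$ has lower density at least*
$$4^{-K}\left(1+\frac{4K^2(t+r)}{dr}\right)^{1-K}.$$

We will replace $f$ by a Lipschitz map that stays within bounded distance of the identity, and whose derivative has rank less than $K$ on $\overline N$. For a matrix $H$, let $\sigma_K(H)$ be the coefficient of $\zeta^K$ in $\det(I+\zeta H)$. It vanishes when $H$ has rank less than $K$. The next two lemmas give its average and bound its size.

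**Lemma 14.** *If $G:\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz, then the average of $\sigma_K(I-DG)$ over $\Gamma_L$ tends to $\binom dK$ as $L\to\infty$.*

*Proof.* Multiply $G$ by a cutoff to obtain $G_L$, equal to $G$ on $\Gamma_L$ and to zero outside $\Gamma_{L+1}$. Since $G$ is bounded, the Lipschitz constant of $G_L$ can be bounded independently of $L$.

For small $\zeta>0$, the map $x\mapsto(1+\zeta)x-\zeta G_L(x)$ is a bi-Lipschitz bijection of $\mathbb R^d$, by the contraction principle, and has positive Jacobian almost everywhere. It is a dilation outside $\Gamma_{L+1}$, so it maps $\Gamma_{L+1}$ onto $(1+\zeta)\Gamma_{L+1}$. By change of variables,
$$\int_{\Gamma_{L+1}}\det\big(I+\zeta(I-DG_L)\big)\,dx=(1+\zeta)^d\,\mathrm{Vol}(\Gamma_{L+1}).$$
Both sides are polynomials in $\zeta$. Comparing coefficients shows that $\sigma_K(I-DG_L)$ has average $\binom dK$ over $\Gamma_{L+1}$. The shell $\Gamma_{L+1}\setminus\Gamma_L$ contributes only $O(L^{d-1})$ to its integral. ∎

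**Lemma 15.** *Let $K\le d$, and let $A,C$ be real $d\times d$ matrices with $\operatorname{rank}A\le K-1$ and operator norm $\|C\|\le1$. Then*
$$|\sigma_K(A+C)|\le4^K\binom dK\left(1+\frac{K\|A\|}{d}\right)^{K-1}.$$

*Proof.* Extend the norm to $\mathbb C^d$ by $\|w\|=\max_\theta\|\mathrm{Re}(e^{\mathrm i\theta}w)\|$. This preserves operator norms of real matrices. For complex $\zeta$ with $|\zeta|=\frac K{2d}\le\frac12$, write
$$\det(I+\zeta(A+C))=\det(I+\zeta C)\,\det\big(I+\zeta(I+\zeta C)^{-1}A\big).$$
Eigenvalues are bounded by operator norms, so the first factor has modulus at most $(1+\frac K{2d})^d\le e^{K/2}$. The matrix $\zeta(I+\zeta C)^{-1}A$ has rank at most $K-1$ and norm at most $K\|A\|/d$. So the second factor has modulus at most $(1+K\|A\|/d)^{K-1}$.

Cauchy's estimate now bounds $|\sigma_K(A+C)|$ by $(2d/K)^Ke^{K/2}(1+K\|A\|/d)^{K-1}$. Finally, $2\sqrt e<4$ and $(d/K)^K\le\binom dK$. ∎

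*Proof of Theorem 13.* We may assume $N\neq\emptyset$. The range of $f$ is countable, since countably many open balls of radius $r$ cover $\mathbb R^d$. For $z$ in the range, put $U_z=f^{-1}(z)$ and $N_z=U_z\cap N$. With $\mathrm{dist}(x,\emptyset)=\infty$, define
$$\psi_z(x)=\max\Big\{0,\ \ r-\mathrm{dist}(x,N_z),\ \ \min\{r-\mathrm{dist}(x,U_z),\ \mathrm{dist}(x,N)\}\Big\}.$$
These functions are $1$-Lipschitz. Call $z$ *active* at $x$ if $\psi_z(x)>0$. We record three facts.

- **(a)** At most $K$ values are active at $x$, because each has $\mathrm{dist}(x,U_z)<r$.
- **(b)** The sum $S=\sum_z\psi_z$ is at least $r/2$ everywhere. If $\mathrm{dist}(x,N)<r/2$, this follows from the second term of the maximum. Otherwise it follows from the third, since $U$ is dense.
- **(c)** If $x\in\overline N$, each active $z$ has $\mathrm{dist}(x,N_z)<r$, and so $\|x-z\|<T:=t+r$.

Let $\varphi_z=\psi_z/S$. Let $g(w)=w\min\{1,T/\|w\|\}$ be the radial retraction onto $B_T(0)$, and set
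$$G(x)=\sum_z\varphi_z(x)\,g(x-z).$$
This map is bounded by $T$. It is also Lipschitz, because its summands are uniformly Lipschitz and at most $K$ of them are nonzero at any point.

The sum is locally finite, so almost everywhere we can differentiate it term by term. This gives $I-DG=A+C$, where
$$A=-\sum_z g(x-z)\,\nabla\varphi_z^{\mathsf T},\qquad C=\sum_z\varphi_z\,\big(I-Dg(x-z)\big).$$
Only active values contribute, because $\psi_z$ and $\varphi_z$ are at a minimum wherever $z$ is inactive.

There are at most $K$ nonzero gradients $\nabla\varphi_z$, and they sum to zero. Hence $\operatorname{rank}A\le K-1$. Since $\nabla\varphi_z=(\nabla\psi_z-\varphi_z\nabla S)/S$, their dual norms sum to at most $2K/S\le4K/r$. Thus $\|A\|\le4KT/r$.

For $\|w\|<T$, we have $I-Dg(w)=0$. For almost every $w$ with $\|w\|>T$,
$$I-Dg(w)=\Big(1-\frac T{\|w\|}\Big)I+\frac T{\|w\|}\cdot\frac{w\,\nu^{\mathsf T}}{\|w\|},$$
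where $\nu$ is the gradient of the norm at $w$, which has dual norm one. This is a convex combination of operators of norm one, so $\|C\|\le1$.

By (c), $C=0$ almost everywhere on $\overline N$, and there $\sigma_K(I-DG)=\sigma_K(A)=0$. Elsewhere, Lemma 15 gives
$$|\sigma_K(I-DG)|\le4^K\binom dK\left(1+\frac{4K^2T}{dr}\right)^{K-1}.$$
The average of $\sigma_K(I-DG)$ tends to $\binom dK$ by Lemma 14, so the complement of $\overline N$ has the claimed lower density. ∎

### 6.2 Algorithms with Few Symbols

**Lemma 16.** *Consider an algorithm using $K$ symbols. Fix all coins, and let $f(x)$ be the output of machine $1$ when every input equals $x$. For almost every setting of the coins, $f$ is $(K,y/2)$-secluded on a set $U$ of full measure.*

*Proof.* Let $c(x)$ be the transcript of machine $1$ on input $(x,\dots,x)$. Suppose $c(x)=c(x')$ and $\|x-x'\|\le y$. By induction on rounds, the input $(x,x',\dots,x')$ gives machine $1$ that same transcript. Machine $1$ then behaves as on $(x,\dots,x)$, and the others behave as on $(x',\dots,x')$. By agreement and Fubini's theorem, for almost all coins we have $f(x)=f(x')$ for almost every such pair.

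Let $U$ consist of the points $x$ for which this holds for almost every such $x'$, and which are Lebesgue density points of their own class $c^{-1}(c(x))$. This set has full measure.

If $x_1,x_2\in U$ have the same transcript and $\|x_1-x_2\|<y$, then a positive measure of points in their class lie within distance $y$ of both. Hence $f(x_1)=f(x_2)$. So $f|_U$ takes at most one value per transcript on any open ball of radius $y/2$. ∎

*Proof of Theorem 5.* Give all machines the same uniformly random point of $\Gamma_L$. Apply Lemma 16 and Theorem 13 with $r=y/2$. For $t\ge dy$, we have $1+\frac{4K^2(t+r)}{dr}\le\frac{13K^2t}{dy}$. Fatou's lemma, applied over the coins, gives
$$\liminf_{L\to\infty}\Pr[\|EST-\mu\|>t]\ge\frac14\left(\frac{dy}{52K^2t}\right)^{K-1}.$$
This proves the tail bound. The input distributions do not depend on $t$, so a second application of Fatou's lemma gives
$$\liminf_{L\to\infty}\mathbf E\|EST-\mu\|^{K-1}\ge\frac{K-1}4\left(\frac{dy}{52K^2}\right)^{K-1}\int_{dy}^\infty\frac{dt}t=\infty.\qquad∎$$

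*Proof of the lower bound in Theorem 3.* We follow [6]. Take $f|_U$ from Lemma 16, with $K=2^b$ and $r=y/2$, and define $N$ and $N_z$ as above. Each $N_z$ lies in a ball of radius $t$. By the Brunn–Minkowski inequality, its open $r$-neighborhood has volume at least $(1+r/t)^d\,\mathrm{Vol}(N_z)$.

No point lies in more than $K$ of these neighborhoods. So $N$ occupies at most a fraction $K(1+r/t)^{-d}+o(1)$ of $\Gamma_L$. Choosing $t=r/((2K)^{1/d}-1)=\Omega(yd/b)$ gives $\tau(t)\ge\frac12$, and hence variance at least $t^2/2$. ∎

### 6.3 Algorithms with Few Received Bits

*Proof of Theorem 6.* Fix all coins. With input $x$, machine $v$ has a list $\mathcal L_v(x)$ of at most $k$ possible outputs. For $p\in\mathbb R^d$, draw the inputs independently and uniformly from $B_{y/2}(p)$, and let
$$\pi_v(z,p)=\Pr[z\in\mathcal L_v(x_v)],\qquad\pi(z,p)=\frac1n\sum_v\pi_v(z,p).$$
Then $\sum_z\pi(z,p)\le k$. Two balls of radius $y/2$ whose centers are at distance $s\le y$ share a ball of radius $(y-s)/2$. Their uniform distributions are therefore within total variation distance $ds/y$, so $\pi(z,\cdot)$ is $(d/y)$-Lipschitz.

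For almost all coins, the set $U$ of points $p$ at which the machines agree almost surely has full measure. Fix $p\in U$. Given $x_1$, the output is one of at most $k$ fixed points, and it must lie in the independent list $\mathcal L_2(x_2)$. So it almost surely lies in the countable set $\{z:\pi_2(z,p)>0\}$. By independence and the AM–GM inequality, every measurable $Z\subseteq\mathbb R^d$ satisfies
$$\Pr[EST\in Z]\le\sum_{z\in Z}\prod_v\pi_v(z,p)\le k\sup_{z\in Z}\pi(z,p)^{n-1}.\tag{1}$$

Let $\theta_0=k/(K+1)$ and $\theta_1=k^{-1/(n-1)}$. The definition of $K$ gives $\theta_0<\theta_1$. Let $\theta$ be their midpoint. By (1) with $Z=\mathbb R^d$, the finite set $\{z:\pi(z,p)\ge\theta\}$ is nonempty. Let $f(p)$ be a point of this set nearest to $p$.

Put $r=(\theta-\theta_0)y/d$. Each value $z$ that $f$ takes on the open ball of radius $r$ around a point $p'$ has $\pi(z,p')>\theta_0$. There are fewer than $k/\theta_0=K+1$ such values, so $f$ is $(K,r)$-secluded.

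By Theorem 13, for $t\ge y$ we have $\|f(p)-p\|>t+y$ on a set of lower density $\Omega_{k,n}((y/t)^{K-1})$. For any such $p$, applying (1) to $Z=B_{t+y}(p)$ gives
$$\Pr[\|EST-\mu\|>t]\ge1-k\theta^{n-1}>0.$$
Now choose $p$ uniformly from $\Gamma_L$. Fatou's lemma gives the tail bound as in Theorem 5. When $K\le3$ it also gives infinite variance, since $\int_y^\infty t\cdot t^{1-K}\,dt$ diverges. ∎

## 7 Conclusions

Exact agreement on an unbiased estimate, with variance independent of input norm, takes only a two-bit broadcast, whatever the dimension and the number of machines. Each additional symbol raises the optimal tail exponent by one, until bounded error becomes possible at $d+1$ symbols.

Two questions remain open. Our tail bounds have the form $(c_K\,dy/t)^{K-1}$, with $c_K$ between $\Omega(K^{-2})$ and $O(K)$, and we have not determined its order as $K$ grows. Also, we have given an efficient implementation only under $\ell_\infty$. We do not know whether two bits and variance $O(y^2d^2)$ can be achieved in polynomial time in every norm.
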